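# Sharp Spectral Similarity Bounds for Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic spectral clustering can reuse past computation when the leading Laplacian eigenspaces of consecutive graphs are close. We determine how far a few edges can move these eigenspaces. If $r$ edges change and the relative eigengap is $1/\kappa$, the largest possible squared Frobenius distance between the spectral projectors is $(c_*+o(1))\,r\log\kappa$, where $c_*\approx0.2326$ is an explicit ratio of elliptic integrals. For a single edge, we also find how small the eigengap must be to produce any prescribed list of principal angles: the answer is governed by Carleson's separation constant of their sines. All lower bounds hold for connected unweighted graphs.

## 1. Introduction

Compressive spectral clustering (CSC) replaces Laplacian eigenvectors by filtered random signals (Tremblay et al., 2016). Martin, Loukas and Vandergheynst (2017) showed that some of these signals can be kept when the graph changes. The price depends on the *spectral similarity* $\rho$, the Frobenius distance between the old and new spectral projectors.

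What one observes of a dynamic network, however, is a list of modified edges. Martin et al. pass from edges to $\rho$ through the theorem of Davis and Kahan (1970), and so pay the inverse of the eigengap. Other analyses of sensitivity and of dynamic clustering assume a large gap (Peng & Yoshida, 2020; Laenen & Sun, 2024). This paper asks for the exact relation: *which rotations of the clustering subspace can a few edges cause, and what is the largest?*

The closest earlier result is due to Beckermann and Townsend (2017), who bound ratios of singular values of matrices with low displacement rank. Applied to eq. (2) below, with the gap parameter $\bar\kappa$ defined there, their estimate bounds the $(jr+1)$-th sine by $4e^{-\pi^2j/\log(16\bar\kappa)}$. Summing gives $\rho^2=O(r\log (2\bar\kappa))$, with leading constant $(1+\log16)/\pi^2\approx0.38$. The logarithmic order therefore follows from their work. Their inequalities compare the angles two at a time. We find a joint constraint on all the angles, and prove a converse to it.

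In the other direction, logarithmic growth of $\rho^2$ is known in physics as the orthogonality catastrophe (Anderson, 1967; Gebert et al., 2014; Frank & Pushnitski, 2015). There, each scattering channel contributes a coefficient of at most $2/\pi^2\approx0.2026$. The worst case turns out to lie strictly between these two constants.

Our contributions are as follows.

*1. In Sections 3.1 and 3.2 we characterize the principal angles that one edge can produce.* Their sines repel each other, and every list of sufficiently separated sines occurs.

*2. In Section 3.3 we determine the worst-case spectral similarity.* It equals $r(c_*\log\kappa+O(\log\log\kappa))$ in squared norm, uniformly in $r$.

*3. In Section 4 we draw the consequences for dynamic clustering.* Reusing an old assignment costs $O(\sqrt{r\log (2\kappa)})$. This order is attained even when both graphs have nearly perfect clusters.

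Our converse adapts the Lyapunov-equation approach to inverse problems for Hankel operators (Megretskii et al., 1995; Pushnitski & Treil, 2025), adding control of the eigengap. Uebersohn (2014) relates such operators to differences of spectral projectors, and Pushnitski and Sobolev (2023) relate periodic ones to elliptic functions.

## 2. Background

### 2.1 Spectral clustering

Let $\mathcal G$ be a weighted undirected graph on $n$ vertices. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, and we assume $\lambda_k<\lambda_{k+1}$. The matrices $\Phi$ and $\Phi_\perp$ hold the first $k$ and the last $n-k$ eigenvectors, and $H=\Phi\Phi^\top$.

An assignment is an $n\times k$ matrix $X$ whose columns are the normalized indicators of a partition. Its cost is
$$C(X)=\|\Phi-XX^\top\Phi\|_F=\tfrac1{\sqrt2}\|H-XX^\top\|_F. \tag{1}$$
Spectral clustering returns a minimizer, whose cost we denote by $C_{\min}$.

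### 2.2 Similarity of two graphs

Primes refer to a second graph $\mathcal G'$ on the same vertices, with ties among its eigenvalues broken arbitrarily. The graphs *differ in $r$ edges* if at most $r\ge1$ weights are changed, by any amounts. In that case $\operatorname{rank}(L-L')\le r$.

Set $\rho=\|H-H'\|_F$ and $S=\Phi_\perp^\top\Phi'$. The nonzero singular values of $S$ are the nonzero sines of the principal angles between the two eigenspaces, and $\rho^2=2\|S\|_F^2$. If $\Lambda_\perp$ and $\Lambda'$ are the diagonal matrices of eigenvalues belonging to $\Phi_\perp$ and $\Phi'$, then
$$\Lambda_\perp S-S\Lambda'=\Phi_\perp^\top(L-L')\Phi'. \tag{2}$$
We use the gap parameters
$$\kappa=\frac{\lambda_{k+1}}{\lambda_{k+1}-\lambda_k},\qquad \alpha=\lambda_{k+1}-\lambda'_k,\qquad \bar\kappa=\frac{\lambda_{k+1}}{\alpha}\quad(\text{when }\alpha>0).$$
Note that $\kappa$ depends only on the old graph. Logarithms are natural.

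## 3. The spectral similarity of graphs that differ in few edges

Let $K(u)=\int_0^{\pi/2}(1-u^2\sin^2\theta)^{-1/2}d\theta$ and $E(u)=\int_0^{\pi/2}(1-u^2\sin^2\theta)^{1/2}d\theta$, and define
$$c_*=\max_{0<u<1}\frac{E(\sqrt{1-u^2})}{\pi K(u)}.$$
Lemma 3.4 shows that the maximum is attained. Numerically, $c_*\approx0.2326$ at $u\approx0.65$. The limit $u\to0$ gives Anderson's value $2/\pi^2$.

Our central result is the following.

**Theorem 3.1.** *If $\mathcal G$ and $\mathcal G'$ differ in $r$ edges, then*
$$\rho^2\le r\left(4+\tfrac13\log 4\kappa\right). \tag{3}$$
*Moreover, as $\kappa_0\to\infty$, the supremum of $\rho^2$ over all $n$, $k$ and all such pairs with $\kappa\le\kappa_0$ equals*
$$r\left(c_*\log\kappa_0+O(\log\log\kappa_0)\right), \tag{4}$$
*with an absolute implied constant. The same formula holds for the supremum over connected unweighted graphs.*

Behind it lies a description of the angles themselves. For a list $s=(s_1,\dots,s_N)$ of positive numbers, set
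$$\Pi(s)=\max_i\prod_{j\ne i}\left(\frac{s_i+s_j}{s_i-s_j}\right)^2 .$$
This is the inverse square of Carleson's (1958) separation constant for the right half-plane.

**Theorem 3.2.**

*(a) If the graphs differ in one edge and $\alpha>0$, then the nonzero sines $s$ are distinct and $\bar\kappa\ge\Pi(s)/4$.*

*(b) Let $1>s_1>\dots>s_N>0$, $\varepsilon>0$ and $k=2N$. There are connected unweighted graphs differing in one edge whose sines are within $\varepsilon$ of $s_1,\dots,s_N,0,\dots,0$, and for which*
$$\kappa\le\bar\kappa\le\frac{3N^2}{1-s_1}\,\Pi(s).$$

If the $s_j$ stay away from $0$ and $1$, then $N=O(1+\log\Pi)$, so the two parts agree up to a polylogarithmic factor.

### 3.1 Principal angles repel

For $x,s>0$, let
$$g(x,s)=\log\left|\frac{x+s}{x-s}\right|\in(0,\infty].$$
We write $\sum^{(r)}$ for a sum from which the $r$ largest terms have been removed.

**Lemma 3.1.** *Let $A$ and $B$ be symmetric with spectra in $[\ell,\beta\ell]$, where $\ell>0$. If $\operatorname{rank}(AZ+ZB)\le r$, then the nonzero singular values $s_j$ of $Z$ satisfy*
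$$\sum\nolimits_j^{(r)}g(x,s_j)\le\frac r2\log\beta\qquad\text{for every }x>0. \tag{5}$$
*If also $\|Z\|_2\le1$, then $\|Z\|_F^2\le r+\frac r6\log\beta$.*

*Proof.* We may assume that $\operatorname{rank}Z>r$. The trimmed sum is continuous in $x$, with values in $[0,\infty]$, so we may also assume that $x$ is not a singular value.

Take a thin singular value decomposition $Z=U\Sigma V^\top$ with $\Sigma$ invertible. Set $A_0=U^\top AU$, $B_0=V^\top BV$ and $M=A_0+B_0$. Then $M$ is positive definite with condition number at most $\beta$. The matrix
$$F=U^\top(AZ+ZB)V=A_0\Sigma+\Sigma B_0$$
has rank at most $r$, and $F+F^\top=M\Sigma+\Sigma M$. Hence, for $v\in\ker F$,
$$\|M^{1/2}(xI+\Sigma)v\|^2-\|M^{1/2}(xI-\Sigma)v\|^2=2x\,v^\top(F+F^\top)v=0.$$

Put $D=(xI+\Sigma)(xI-\Sigma)^{-1}$ and $T=M^{1/2}DM^{-1/2}$. We have shown that $T$ preserves norms on a subspace of codimension at most $r$. Its decreasingly ordered singular values therefore satisfy $\sigma_{r+1}(T)\le1$. Since $\sigma_i(T)\le\sqrt\beta\,\sigma_i(D)$,
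$$\prod_i\sigma_i(D)=|\det T|\le\prod_{i\le r}\sigma_i(T)\le\beta^{r/2}\prod_{i\le r}\sigma_i(D).$$
The numbers $\log\sigma_i(D)$ are the $g(x,s_j)$ in decreasing order, which proves (5).

For the last claim, take $x=1$ and use $g(1,s)\ge2s+\frac23s^3+\frac25s^5\ge3s^2$ on $(0,1]$. Each removed singular value contributes at most $1$ to $\|Z\|_F^2$. ∎

A Möbius transformation removes all dependence on the largest eigenvalue.

**Corollary 3.1.** *Let the graphs differ in $r$ edges, and let $0\le a<b=\lambda_{k+1}$. Let $S_a$ consist of the columns of $S$ with $\lambda'_j\le a$. Then the conclusions of Lemma 3.1 hold for $S_a$ with $\beta=4b/(b-a)$.*

*Proof.* Let $c=(a+b)/2$ and $f(z)=(z-c)/(z+c)$. Then $f$ maps $[b,\infty)$ into $[1/\beta,1]$, and $-f$ maps $[0,a]$ into the same interval. With $\Lambda'_a$ the corresponding block of $\Lambda'$,
$$f(\Lambda_\perp)S_a-S_af(\Lambda'_a)=2c\,(\Lambda_\perp+cI)^{-1}(\Lambda_\perp S_a-S_a\Lambda'_a)(\Lambda'_a+cI)^{-1}.$$
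This has rank at most $r$ by (2). ∎

Theorem 3.2(a) follows by taking $r=1$, $a=\lambda'_k$ and $x=s_i$.

For (3), take $a=\lambda_k$. Interlacing gives $\lambda'_{k-r}\le\lambda_k$ when $k>r$. Thus $S_a$ omits at most $r$ columns of $S$, each of norm at most one, and
$$\rho^2\le2r+2\|S_{\lambda_k}\|_F^2. \tag{6}$$
Corollary 3.1 with $\beta=4\kappa$ now gives (3).

### 3.2 Graphs with prescribed angles

We first build a pair of matrices and then convert it into a pair of graphs.

**Lemma 3.2.** *Let $1>s_1>\dots>s_N>0$ and $\delta=(1-s_1)/(2N\Pi(s))$. There are symmetric $2N\times2N$ matrices $B_-$ and $B_+=B_-+vv^\top$ such that:*

- *each has $N$ eigenvalues in $[-N,-\delta]$ and $N$ in $[\delta,N]$;*
- *the angles between their negative eigenspaces have sines $s_1,\dots,s_N$;*
- *$v$ is a cyclic vector for $B_-$.*

*Proof.* Define
$$\Sigma=\operatorname{diag}(s_i),\qquad \Gamma_\pm=\left(\frac{I\pm\Sigma}2\right)^{1/2},\qquad w_i=\sqrt{s_i},\qquad Y_{ij}=\frac{2\sqrt{s_is_j}}{s_i+s_j}.$$
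Cauchy's determinant formula gives $\det Y=\prod_{i<j}\big(\frac{s_i-s_j}{s_i+s_j}\big)^2$, and likewise for every principal minor. Hence $Y$ is positive definite and $(Y^{-1})_{ii}\le\Pi(s)$. Taking the traces of $Y$ and $Y^{-1}$ shows that the spectrum of $Y$ lies in $[1/(N\Pi),N]$.

Set
$$O_\pm=\begin{pmatrix}\Gamma_\pm&-\Gamma_\mp\\ \Gamma_\mp&\Gamma_\pm\end{pmatrix},\qquad B_\pm=O_\pm\begin{pmatrix}\Gamma_\pm Y\Gamma_\pm&0\\0&-\Gamma_\mp Y\Gamma_\mp\end{pmatrix}O_\pm^\top .$$
The matrices $O_\pm$ are orthogonal, which gives the eigenvalue bounds. The off-diagonal blocks of $O_-^\top O_+$ are $\Sigma$ and $-\Sigma$, which gives the angles. Since
$$\Gamma_+^2Y\Gamma_+^2-\Gamma_-^2Y\Gamma_-^2=\tfrac12(\Sigma Y+Y\Sigma)=ww^\top,$$
multiplying out yields
$$B_\pm=\begin{pmatrix}\pm ww^\top&Y\Gamma_+\Gamma_-\\ \Gamma_+\Gamma_-Y&0\end{pmatrix}.$$
So $B_+-B_-=vv^\top$ with $v=(\sqrt2w,0)$.

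If $v$ were not cyclic, some eigenvector of $B_-$ would be orthogonal to it. That vector would lie in both negative eigenspaces or in both positive ones. This is impossible because $\Sigma$ is invertible. ∎

A *network* is a weighted graph on $q$ vertices together with masses $m_i>0$. Its operator is $\mathcal L=\operatorname{diag}(m)^{-1/2}L\operatorname{diag}(m)^{-1/2}$.

**Lemma 3.3.** *Consider two networks, the second obtained by increasing $r$ weights of the first by a common amount. Suppose both operators have a gap after the $k$-th eigenvalue, and let $P,P'$ be their spectral projectors. Then there is a sequence of pairs of connected unweighted graphs, differing by $r$ inserted edges, with these properties:*

- *There are disjoint vertex sets $V_1,\dots,V_q$, with sizes asymptotically proportional to the masses, that cover all but a vanishing fraction of the vertices.*
- *After a common rescaling, the first $q$ eigenvalues of each graph converge to those of its network.*
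- *If $\iota$ maps $e_i$ to the normalized indicator of $V_i$, then $\|H-\iota P\iota^\top\|_F\to0$ and $\|H'-\iota P'\iota^\top\|_F\to0$.*

*Proof.* Rescale so that the common increase is $1$. By continuity and a diagonal argument, we may assume that every pair of vertices has a positive rational weight in the first network.

Replace vertex $i$ by a clique $V_i$ of size $\lfloor m_it\rfloor$. Replace a weight $a/b$, written with $b\ge2$, by $a$ internally disjoint paths of length $b$ between the two cliques. Each increase becomes one direct edge. We let $t\to\infty$, and argue in the same way for both graphs.

Given $f\in\mathbb R^q$, extend $\iota f$ linearly along the paths to a vector $x$. Then $\|x-\iota f\|\to0$ and $t\,x^\top Lx\to f^\top\mathcal Lf$. The min–max principle gives $\limsup t\lambda_j\le\lambda_j(\mathcal L)$ for $j\le q$.

Conversely, let $\|x\|=1$ and $t\,x^\top Lx=O(1)$. Each clique has spectral gap of order $t$, so on it $x$ differs from its mean by $O(1/t)$ in norm. On the boundedly many path vertices, $x$ is $O(t^{-1/2})$. Along a subsequence, therefore, $\|x-\iota f\|\to0$ for some unit vector $f$. Cauchy–Schwarz along each path gives $\liminf t\,x^\top Lx\ge f^\top\mathcal Lf$.

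Apply this to the first $q$ eigenvectors. Every subsequence has a further subsequence on which they converge, in this sense, to an orthonormal basis $(f_j)$ with
$$f_j^\top\mathcal Lf_j\le\liminf t\lambda_j\le\lambda_j(\mathcal L).$$
By induction on $j$, equality holds and $f_j$ is an eigenvector for $\lambda_j(\mathcal L)$. The gap then gives convergence of the projectors. ∎

*Proof of Theorem 3.2(b).* We use the classical correspondence between Jacobi matrices and strings of masses. Take $B_\pm$ from Lemma 3.2 and let $\tau=-\lambda_{\min}(B_-)\le N$. In the Lanczos basis generated by $v$, with suitable signs,
$$B_-+\tau I=J,\qquad B_++\tau I=J+\omega e_1e_1^\top,\qquad\omega=\|v\|^2,$$
where $J$ is tridiagonal with negative off-diagonal entries.

The least eigenvalue of $J$ is $0$, and by Perron–Frobenius it has a positive eigenvector $\psi$. So $\operatorname{diag}(\psi)J\operatorname{diag}(\psi)$ is the Laplacian of a weighted path, and $J$ is the operator of that path with masses $\psi_i^2$.

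The first network consists of two copies of this path. The second also joins their first vertices with weight $\omega\psi_1^2/2$. Splitting vectors into symmetric and antisymmetric parts turns the two operators into
$$J\oplus J\qquad\text{and}\qquad J\oplus(J+\omega e_1e_1^\top).$$
For $k=2N$ the sines are $s_1,\dots,s_N,0,\dots,0$, and
$$\bar\kappa\le\frac{\tau+\delta}{2\delta}\le\frac N\delta=\frac{2N^2\Pi(s)}{1-s_1}.$$
Now apply Lemma 3.3. Finally, $\kappa\le\bar\kappa$ because inserting an edge cannot decrease $\lambda_k$. ∎

### 3.3 The sharp constant

It remains to maximize $\sum s_j^2$ subject to (5). We solve the continuous version of this problem by exhibiting matching primal and dual measures. Write $U^\mu(x)=\int g(x,s)\,d\mu(s)$, and let $|\mu|$ denote total mass. The primal candidates are the classical Green equilibrium measures (see Saff & Totik, 1997),
$$d\nu_u(s)=\frac{ds}{\sqrt{(1-s^2)(s^2-u^2)}}\quad\text{on }[u,1].$$

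**Lemma 3.4.**

*(a) We have $\int s^2d\nu_u=E(\sqrt{1-u^2})$. Also $U^{\nu_u}\le\pi K(u)$ on $[0,1]$, with equality on $[u,1]$.*

*(b) The maximum defining $c_*$ is attained at some $u\in(0,1)$. There is a positive measure $\mu$ on $[u,1]$, with density in $L^{3/2}$, such that $|\mu|=c_*$ and $U^\mu(x)\ge x^2$ on $[0,1]$.*

*Proof.* Suppose a signed measure on $[u,1]$ has density $\chi(s^2)$ in $L^{3/2}$. Its potential is absolutely continuous, vanishes at $0$, and has derivative
$$\mathrm{p.v.}\int_{u^2}^1\frac{\chi(v)\,dv}{v-x^2} \tag{7}$$
almost everywhere. We also use the standard identity
$$\frac1\pi\,\mathrm{p.v.}\!\int_{u^2}^1\frac{dv}{(v-y)\sqrt{(1-v)(v-u^2)}}=\begin{cases}\big((1-y)(u^2-y)\big)^{-1/2},&y<u^2,\\0,&u^2<y<1.\end{cases} \tag{8}$$

(a) Integrating (7) by means of (8) gives the claim about the potential. The substitution $s^2=1-(1-u^2)\sin^2\theta$ gives the second moment.

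(b) For now let $u\in(0,1)$ be arbitrary. For $t>0$, put
$$w(v)=\frac1\pi\sqrt{\frac{v-u^2}{1-v}},\qquad h(y)=\sqrt{\frac{(u^2-y)_+}{1-y}},\qquad \phi_t(y)=1-\frac{t}{h(-t)(y+t)}.$$
Writing $v-u^2=(v-y)+(y-u^2)$ and using (8), we get $\mathrm{p.v.}\int\frac{w(v)}{v-y}dv=1-h(y)$ for $y<1$. Partial fractions then give, for $0<y<1$,
$$\mathrm{p.v.}\int_{u^2}^1\frac{w(v)\phi_t(v)}{v-y}\,dv=\frac y{y+t}-h(y)\phi_t(y). \tag{9}$$

Define
$$\phi(y)=\frac2\pi\int_0^\infty\phi_t(y)\,\frac{dt}{\sqrt t}.$$
The integral converges because $\phi_t(y)=O(1/(1+t))$, uniformly for $y\in[0,1]$ and $u$ bounded away from $0$. The function $\phi$ is strictly increasing.

Let $\mu$ have density $w(s^2)\phi(s^2)$ on $[u,1]$. Put $y=z^2$ in (9), integrate over $z\in[0,x]$, and then integrate in $t$. Since $\frac2\pi\int_0^\infty\frac y{y+t}\frac{dt}{\sqrt t}=2\sqrt y$, we obtain
$$U^\mu(x)=x^2-\int_0^xh(z^2)\phi(z^2)\,dz. \tag{10}$$

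We now choose $u$ as a zero of the continuous function $I(u)=\int_0^uh(z^2)\phi(z^2)\,dz$. A zero exists because $I$ changes sign:

- As $u\to1$, we have $h\to1$ and $\phi(y)\to2\sqrt y$, so $I(u)\to1$.
- As $u\downarrow0$, the quantity $\phi_t(u^2)=1-t\sqrt{1+t}\,(t+u^2)^{-3/2}$ decreases to $1-\sqrt{1+1/t}$. Monotone convergence gives $\phi(u^2)\to-\infty$. So for small $u$, $\phi$ is negative on $[0,u^2]$ and $I(u)<0$.

For this $u$, the increasing function $\phi$ changes sign inside $(0,u^2)$. Hence $\phi>0$ on $[u^2,1]$, and $\mu$ is positive. Moreover, the integral in (10) is nonpositive for $x\le u$ and zero for $x\ge u$. Thus $U^\mu(x)\ge x^2$, with equality on $[u,1]$.

Finally, for every $u_1\in(0,1)$, the symmetry of $g$ gives
$$E\Big(\sqrt{1-u_1^2}\Big)\le\int U^\mu\,d\nu_{u_1}=\int U^{\nu_{u_1}}d\mu\le\pi K(u_1)\,|\mu|.$$
Both inequalities are equalities at $u_1=u$. So $u$ is a maximizer and $|\mu|=c_*$. ∎

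*Proof of (4).* Fix $u$ and $\mu$ as in Lemma 3.4(b).

*Upper bound.* Let $s_j$ be the nonzero singular values of $S_{\lambda_k}$, and let $g_T=\min(g,T)$ with $T\ge2$. By Corollary 3.1,
$$\sum_jg_T(x,s_j)\le\frac r2\log4\kappa_0+rT\qquad\text{for all }x>0. \tag{11}$$

For $s\le u/2$ and $x\ge u$ we have $g(x,s)\le\log3$, so truncation has no effect. For $s\in[u/2,1]$, the bound $g(x,s)\le\log(2/|x-s|)$ gives $\int_u^1(g-g_T)^3dx\le24e^{-T}$. Hölder's inequality therefore gives an absolute constant $c_1$ such that, for all $s\in(0,1]$,
$$\int g_T(x,s)\,d\mu(x)\ge(1-c_1e^{-T/3})\,s^2.$$
Integrating (11) against $\mu$ yields
$$(1-c_1e^{-T/3})\sum_js_j^2\le c_*r\left(\tfrac12\log4\kappa_0+T\right).$$
Take $T=3\log\log\kappa_0$ and apply (6).

*Lower bound.* Let $s_1>\dots>s_N$ cut $[u,1]$ into $N+1$ intervals of equal $\nu_u$-mass $m=|\nu_u|/(N+1)$.

The function $g(s_i,\cdot)$ decreases away from $s_i$. So for $j\ne i$, the number $m\,g(s_i,s_j)$ is at most the $\nu_u$-integral of $g(s_i,\cdot)$ over the interval adjacent to $s_j$ on the side of $s_i$. These intervals are distinct, and Lemma 3.4(a) gives
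$$\log\Pi(s)\le\frac{2\pi K(u)}m.$$
Every interval but the top one has some $s_j$ as its right endpoint, so
$$\sum_js_j^2\ge\frac{E(\sqrt{1-u^2})}m-1.$$
Also $m=\nu_u([s_1,1])=O(\sqrt{1-s_1})$, so $1/(1-s_1)=O(N^2)$.

Take $r$ disjoint copies of the networks from the proof of Theorem 3.2(b) and apply Lemma 3.3. This gives connected unweighted graphs, differing in $r$ edges, with
$$\log\kappa\le\frac{2\pi K(u)}m+O(\log N),\qquad \rho^2\ge r\left(c_*\frac{2\pi K(u)}m-3\right).$$
Choose the largest $N$ for which the first bound is at most $\log\kappa_0$. Since $1/m$ is linear in $N$, this proves (4). ∎

### 3.4 Practical aspects

Theorem 3.1 ignores the size of the weight changes. When they are small, Lemma 3.1 gives a logarithmic form of the Davis–Kahan bound $\rho^2\le2\|L-L'\|_F^2/\alpha^2$.

**Corollary 3.2.** *If the graphs differ in $r$ edges and $\alpha>0$, then*
$$\rho^2\le4r\log\left(1+\frac{\|L-L'\|_F^2}{r\alpha^2}\right).$$

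*Proof.* Let $\Delta=\|L-L'\|_F/\sqrt r$, which we may assume positive, and let $z=\Delta/\alpha$. Reading (2) entrywise gives $\rho^2\le2rz^2$. This suffices for $z\le3/2$.

Also by (2), the entries of $S$ with $\lambda_i>\lambda_{k+1}+\Delta$ or $\lambda'_j<\lambda'_k-\Delta$ have squared sum at most $r$. The other entries form a submatrix. After shifting both spectra by $(\lambda_{k+1}+\lambda'_k)/2$, Lemma 3.1 applies to it with $\beta=1+2z$. Hence $\rho^2\le r(4+\frac13\log(1+2z))$, which suffices for $z\ge3/2$. ∎

Our upper bounds use only that $L$ and $L'$ are positive semidefinite and that their difference has rank at most $r$. Changing $r$ edges alters at most $2r$ rows and columns of the normalized Laplacian, so they hold for it with $4r$ in place of $r$. We claim sharpness only for the combinatorial Laplacian.

## 4. Clustering of dynamic graphs

### 4.1 The cost of reuse

Dynamic CSC clusters $\mathcal G'$ with the features $\Theta=(HR_1\;\;H'R_2)$. Here $R=(R_1\;R_2)$ has $d\ge k$ columns and independent $\mathcal N(0,1/d)$ entries, and $R_1$ holds the $pd$ reused signals. Let $X_\Theta$ minimize the $k$-means cost of $\Theta$.

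**Corollary 4.1.** *Let the graphs differ in $r$ edges, let $X$ be optimal for $\mathcal G$, and set $\rho_0^2=r(4+\frac13\log4\kappa)$. Then*
$$C'(X)\le C'_{\min}+\sqrt2\,\rho_0,\qquad \mathbb E\,C'(X_\Theta)\le C'_{\min}+2\sqrt{k(k+1)/d}+2\sqrt p\,\rho_0 .$$

*Proof.* By (1), $|C-C'|\le\rho/\sqrt2$ on every assignment, and (3) gives the first claim.

For the second we follow Martin et al. (2017). Let $Z=\Phi'^\top R$ and let $Q$ be its polar factor, which has orthonormal rows. The $k$-means costs of $\Phi'Q$ and $\Phi'$ coincide, so $C'(X_\Theta)\le C'_{\min}+2\|\Theta-\Phi'Q\|_F$. Moreover,
$$\|\Theta-\Phi'Q\|_F\le\|(H-H')R_1\|_F+\|Z-Q\|_F.$$
The first term has mean square $p\rho^2$. The second is at most $\|ZZ^\top-I\|_F$, which has mean square $k(k+1)/d$. ∎

The penalty for reuse can thus be bounded from the old eigengap and a count of the modified edges. It requires no spectral information about the new graph.

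### 4.2 An edge that changes every cluster

A large rotation of the eigenspace need not harm the clustering. The next example shows that it can, and that the order $\sqrt{r\log\kappa}$ in the first bound of Corollary 4.1 is optimal.

**Theorem 4.1.** *For all $r,N\ge1$ and $0<\eta\le1/4$, there are connected unweighted graphs differing in $r$ edges, with $k=r(N+1)$ and $\kappa\le\eta^{-2N}$, such that $C_{\min}$ and $C'_{\min}$ are $O(\eta\sqrt{rN})$, while every optimal assignment $X$ for $\mathcal G$ has*
$$C'(X)\ge\left(\tfrac1{\sqrt2}-O(\eta)\right)\sqrt{rN}.$$
*The implied constants are absolute.*

*Proof.* By Lemma 3.3 and disjoint unions, it suffices to build networks for $r=1$. A cluster $A$ of a network corresponds to the unit vector proportional to $\sum_{i\in A}\sqrt{m_i}\,e_i$.

Let $W_q$ be the adjacency matrix of the path on $1,\dots,q$ with weight $\eta^i$ on the edge $\{i,i+1\}$. Its spectrum is simple and symmetric about zero. For $2j\le q$, set
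$$x_j=e_{2j}+\sum_{i=0}^{j-1}(-\eta)^ie_{2j-1-2i}.$$
With the convention $e_{q+1}=0$,
$$W_qx_j=\eta^{2j-1}(e_{2j-1}+e_{2j}+\eta e_{2j+1}).$$
So $\|(\eta^{1-2j}W_q-I)x_j\|\le2\eta$, and the component of $x_j$ in the nonpositive eigenspace of $W_q$ has norm at most $2\eta$. Hence $e_{2j-1}+e_{2j}$ lies within $O(\eta)$ of the positive eigenspace. For odd $q$, the null vector $\sum_i(-\eta)^ie_{q-2i}$ lies within $O(\eta)$ of $e_q$.

Take the path with $q=2N$ and unit masses. Join every path vertex to a hub $0$, with the weight that makes its degree equal to $1$. As the mass of the hub tends to infinity, the operator tends to $0\oplus(I-W_{2N})$. Its first $N+1$ eigenvectors span $e_0$ and the positive eigenspace of $W_{2N}$. So $\|H-X_0X_0^\top\|_F=O(\eta\sqrt N)$ for the assignment
$$X_0:\quad\{0\},\{1,2\},\{3,4\},\dots,\{2N-1,2N\}.$$

The even-to-odd block of $W_{2N}$ is $\operatorname{diag}(\eta^{2j-1})(I+\eta T)$, where $T$ is a shift. Its least singular value $\sigma$ is at least $(1-\eta)\eta^{2N-1}$. Therefore $\kappa=(1+\sigma)/(2\sigma)<\eta^{-2N}$.

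Now increase the weight of $\{0,1\}$ by $\omega$. Let the hub mass tend to infinity, and then let $\omega\to\infty$. Vertex $1$ decouples with a diverging eigenvalue, and the path $2,\dots,2N$ remains, with adjacency matrix $\eta W_{2N-1}$. The first $N+1$ eigenvectors span $e_0$ and the nonnegative eigenspace of this matrix. So $\|H'-X_1X_1^\top\|_F=O(\eta\sqrt N)$ for
$$X_1:\quad\{0,1\},\{2,3\},\dots,\{2N-2,2N-1\},\{2N\}.$$

In the limit, $\|X_0^\top X_1\|_F^2=1+N/2$, and hence $\|X_0X_0^\top-X_1X_1^\top\|_F^2=N$. These estimates persist, with arbitrarily small error, for large finite parameters and for the graphs of Lemma 3.3.

By (1), both optimal costs are $O(\eta\sqrt N)$. An optimal $X$ satisfies $\|XX^\top-H\|_F\le\|X_0X_0^\top-H\|_F$. The triangle inequality then gives $\|XX^\top-H'\|_F\ge(1-O(\eta))\sqrt N$, and (1) completes the proof. ∎

One edge can therefore rearrange all $k$ clusters. By (3), a change with $\rho^2=\Omega(k)$ from a single edge requires a relative eigengap that is exponentially small in $k$, as in this example.

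## 5. Conclusion and Future Work

We determined the worst-case spectral similarity of graphs that differ in $r$ edges, including its leading constant. The mechanism is a repulsion between principal angles, which for one edge also characterizes, up to the factors in Theorem 3.2, the angles that can occur.

Three questions remain open. We do not know whether the error term $O(\log\log\kappa_0)$ in (4) can be replaced by $O(1)$. The sharp constant for the normalized Laplacian is also unknown. Finally, our extremal graphs contain large cliques, and the worst case may be smaller for graphs of bounded degree.

## References

- Anderson, P. W. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.* 18, 1967.
- Beckermann, B. and Townsend, A. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017. arXiv:1609.09494.
- Carleson, L. An interpolation problem for bounded analytic functions. *Amer. J. Math.* 80, 1958.
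- Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.
- Frank, R. L. and Pushnitski, A. The spectral density of a product of spectral projections. *J. Funct. Anal.* 268, 2015.
- Gebert, M., Küttler, H. and Müller, P. Anderson's orthogonality catastrophe. *Comm. Math. Phys.* 329, 2014. arXiv:1302.6124.
- Laenen, S. and Sun, H. Dynamic spectral clustering with provable approximation guarantee. *ICML*, 2024. arXiv:2406.03152.
- Martin, L., Loukas, A. and Vandergheynst, P. Fast approximate spectral clustering for dynamic networks. arXiv:1706.03591, 2017.
- Megretskii, A. V., Peller, V. V. and Treil, S. R. The inverse spectral problem for self-adjoint Hankel operators. *Acta Math.* 174, 1995.
- Peng, P. and Yoshida, Y. Average sensitivity of spectral clustering. *KDD*, 2020.
- Pushnitski, A. and Sobolev, A. Hankel operators with band spectra and elliptic functions. arXiv:2307.09242, 2023.
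- Pushnitski, A. and Treil, S. Inverse spectral problems for positive Hankel operators. arXiv:2503.22189, 2025.
- Saff, E. B. and Totik, V. *Logarithmic Potentials with External Fields.* Springer, 1997.
- Tremblay, N., Puy, G., Gribonval, R. and Vandergheynst, P. Compressive spectral clustering. *ICML*, 2016. arXiv:1602.02018.
- Uebersohn, C. On the difference of spectral projections. arXiv:1406.6516, 2014.
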